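# Light Collapse: An All-Pairs Johnson–Lindenstrauss Lemma for Doubling Sets, with Optimal Dimension for Tours

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce Light Collapse, a construction that yields an all-pairs Johnson–Lindenstrauss lemma whose target dimension does not depend on the number of points. Let $X$ be a finite Euclidean set of doubling dimension $d$. We prove that a Gaussian map into $O(\varepsilon^{-2}(d+\log(1/\eta)))$ dimensions preserves every distance within a factor $\exp(\varepsilon)$ once a set of edges has been collapsed. The expected total length of these edges is at most an $\eta$ fraction of the minimum spanning tree. The construction combines (i) a hierarchy of light spanners, (ii) a stability test between consecutive spanners, and (iii) a rule that collapses only distorted edges. We deduce that $\Theta(d/\varepsilon^2)$ is the Gaussian target dimension for the traveling salesman problem. With an extra factor $\log(1/\varepsilon)$, we also preserve Euclidean Steiner trees and lift arbitrary projected tours without access to the original data. The guarantees hold for all subsets of $X$ simultaneously, up to an additive error.

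## Introduction

Random projection is a standard first step in learning from high-dimensional data. The Johnson–Lindenstrauss (JL) lemma preserves all distances among $n$ points in $O(\varepsilon^{-2}\log n)$ dimensions (Johnson and Lindenstrauss 1984). Many geometric algorithms are exponential in the dimension, so even this can be too large.

A common model of low intrinsic dimension is a bound $d$ on the *doubling dimension*. One would like to replace $\log n$ by $d$ in the JL lemma. This is impossible for linear maps (Indyk and Naor 2007). The recent negative answer to the Lang–Plaut problem rules out nonlinear maps as well (OpenAI 2026).

Positive results have therefore been obtained one objective at a time. Objectives that connect the data are particularly difficult, since their solutions mix many distance scales. They include spanning trees, which determine single-linkage clustering, tours, which order the data, and Steiner trees, which allow latent branch points. For spanning trees, Narayanan et al. (2021) need an additional $\log\log n$ term, and Huang et al. (2025) record its removal as open. For tours and Steiner trees, we know of no published bound below $\log n$.

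We settle the dimension needed for tours by proving a replacement for the false all-pairs statement. A Gaussian map may distort many pairs, but a single network of very small total length provides a detour for every one of them.

### Contributions

1. We prove an all-pairs JL lemma for doubling sets, up to the collapse of a light set of edges (Theorem 1). It also controls all merge heights of single-linkage clustering (Corollary 1).

2. We show that $O(d/\varepsilon^2)$ dimensions preserve the optimal tour length, and that an optimal projected tour is nearly optimal for the original data (Theorem 2). Proposition 1 gives a matching lower bound for the length. The same theorem answers the question about spanning trees.

3. In $O(\varepsilon^{-2}d\log(1/\varepsilon))$ dimensions, we obtain two further guarantees:
   - Every projected tour can be repaired, using only the projected points, so that its original length is essentially no larger than its former projected length (Theorem 3).
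   - Steiner tree lengths are preserved, with branch points anywhere in the ambient space (Theorem 4).

## Related Work

Indyk and Naor (2007) initiated dimension reduction in terms of the doubling dimension, for nearest-neighbor search. Bounds independent of $n$ are also known for facility location (Narayanan et al. 2021; Huang et al. 2025) and for maximization and diversity objectives (Gao et al. 2025). In contrast, a $\log\log n$ term is necessary for Gaussian maps to preserve all solutions of discrete $k$-median (Jiang et al. 2025) or min-sum clustering (Dallal and Krauthgamer 2026).

The closest result is the spanning tree theorem of Narayanan et al. (2021). For fixed accuracy, they show that $O(d+\log\log n)$ dimensions suffice to lift an exact minimum spanning tree. They also show that an approximately optimal projected tree can lift badly in dimension $o(\log n)$. Theorem 3 overcomes this obstacle with a repair step.

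Other all-pairs results change the metric by taking a fractional power of it (Gottlieb and Krauthgamer 2015), or assume a smooth manifold with controlled geometry (Baraniuk and Wakin 2009). We assume no smoothness.

Our main external tool is the existence of light spanners in doubling metrics (Gottlieb 2015; Borradaile, Le, and Wulff-Nilsen 2019). The applications use classical tour patching, as in Arora (1998), and prize-collecting clustering (Bateni, Hajiaghayi, and Marx 2011). For Steiner trees we adapt the decomposition of Borchers and Du (1997). Comparing Steiner lengths through Kirszbraun's theorem is a known technique when all distances are preserved; see, for example, Bartlmae (2026).

## Dimension Reduction for Doubling Sets

Let $X\subset\mathbb R^D$ have $n\ge2$ points, and let $W$ be the length of its minimum spanning tree.

**Assumption 1.** For some $d\ge1$, every ball in $X$ can be covered by at most $2^d$ balls of half its radius.

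Let $G\in\mathbb R^{m\times D}$ have independent $\mathcal N(0,1/m)$ entries. It is almost surely injective on $X$, and we work on this event. For an edge $e=\{x,y\}$, write
$$
w(e)=\|x-y\|,\qquad w_G(e)=\|Gx-Gy\|,\qquad \rho(e)=\frac{w_G(e)}{w(e)},\qquad \kappa(e)=\log\rho(e).
$$
Lengths of walks and multigraphs count multiplicities. Throughout, $\varepsilon,\eta\in(0,1/2]$, and $c,C>0$ denote absolute constants.

**Definition 1 (Collapsed Distances).** For an edge set $M$, let $\operatorname{dist}_M$ be the shortest-path pseudometric on $X$ in which edges of $M$ cost zero and every other edge $e$ costs $w(e)$. Define $\operatorname{dist}^G_M$ in the same way from $w_G$.

A graph $F$ *joins* an edge collection $E$ if the two endpoints of each edge of $E$ are connected in $F$.

**Definition 2 (Patchable Family).** A nonempty finite family $\mathcal S$ of multigraphs on $X$ is patchable if the following holds. Whenever $S\in\mathcal S$, $E\subseteq S$, and $F$ joins $E$, there is $S'\in\mathcal S$ such that
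$$
\ell(S')\le \ell(S)-\ell(E)+2\ell(F)\quad\text{for every metric }\ell\text{ on }X. \tag{1}
$$
We write $\mathrm{OPT}$ and $\mathrm{OPT}_G$ for the minima of $w$ and $w_G$ over $\mathcal S$.

The tours of any subset of $X$ form a patchable family, and so do its spanning trees (Appendix C). Unions of patchable families are patchable. This covers, for instance, tours or trees that may omit a prescribed number of outliers.

The following limit, proved in Appendix D, sets our target.

**Proposition 1 (Lower Bound).** For every sufficiently large integer $d$, there is a set $X$ satisfying Assumption 1 such that, for every $m$, the family of tours of $X$ satisfies
$$
\mathrm{OPT}_G\le\Bigl(1-c\min\{1,\sqrt{d/m}\}\Bigr)\mathrm{OPT}
$$
with probability at least $0.9$. The same holds for spanning trees.

## Background

A *$(1+\delta)$-spanner* is a graph on $X$ that connects every pair $x,y$ by a path of length at most $(1+\delta)\|x-y\|$.

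**Proposition 2 (Borradaile, Le, and Wulff-Nilsen 2019).** There is an absolute constant $A\ge1$ such that, under Assumption 1 and for every $\delta\in(0,1/2]$, one can compute in polynomial time a $(1+\delta)$-spanner of total length at most $\delta^{-Ad}W$.

This suggests analyzing $G$ on a light graph. Two obstacles shape the argument.

**Many Scales:** The set $\{\sum_{j\le L}s_j4^{-j}\mathbf e_j:s\in\{0,1\}^L\}$ has bounded doubling dimension. For fixed $m$ and large $L$, some basis vector is likely to be strongly shrunk. Every point then belongs to a distorted pair, so we cannot simply discard the affected points.

**Folding:** The image of a nearly straight path can fold. A pair can therefore be shrunk even when every edge of its spanner path keeps its length.

## Light Collapse

Algorithm 1 takes an accuracy $\varepsilon$ and a detour tolerance $\theta\in(0,1/2]$. It has three components.

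**(i) Spanner hierarchy.** We use increasingly accurate spanners, ending with the complete graph. Set $b_i=2^{-i}\theta/8$, and let $I$ be the least $i\ge0$ with $b_i^8\le n^{-2}$. For $i<I$, let $H_i$ be the $(1+b_i^8)$-spanner of Proposition 2. Let $H_I$ be complete. Since every edge has length at most $W$,
$$
w(H_i)\le b_i^{-8Ad}W\qquad(0\le i\le I). \tag{2}
$$
For $e\in H_{i+1}$, fix a shortest path $P_i(e)$ in $H_i$ between its endpoints. These choices do not depend on $G$.

**(ii) Stability test.** We compare the distortion of an edge with the distortions along its path:
$$
Z_i(e)=\sum_{f\in P_i(e)}\frac{w(f)}{w(e)}\left|\frac{\rho(f)}{\rho(e)}-1\right|. \tag{3}
$$
The edge is *unstable at level $i$* if $Z_i(e)>\varepsilon b_i^2$.

**(iii) Selective collapse.** An edge is collapsed only if it is distorted and is either unstable or in $H_0$. We keep one edge set for each distortion threshold.

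**Algorithm 1: Light Collapse**

**Input:** $X$, $G$, $\varepsilon$, $\theta$

1. Construct $H_0,\dots,H_I$ and the paths $P_i(e)$.
2. Set $U\leftarrow H_0$.
3. For every $i<I$ and $e\in H_{i+1}$, add $e$ to $U$ if $Z_i(e)>\varepsilon b_i^2$.
4. **Return** $M_t=\{e\in U:|\kappa(e)|>t/2\}$ for $t\ge\varepsilon$.

## Stability Along Spanner Paths

Nearby directions have nearly equal distortions. The next two lemmas are proved in Appendix A.

**Lemma 1.** For unit vectors $u,v$, an integer $q\ge1$, and $m\ge8q$,
$$
\left\|\frac{\|Gv\|}{\|Gu\|}-1\right\|_{L^q}\le8\sqrt{q/m}\,\|u-v\|.
$$

Most of a nearly straight path points in almost the same direction as its chord. Instability is therefore rare.

**Lemma 2.** If $q\ge1$ is an integer and $m\ge256q/\varepsilon^2$, each $e\in H_{i+1}$ is unstable at level $i$ with probability at most $b_i^{2q}$.

When $q$ is a large multiple of $d$, this probability decays faster than the lengths in (2) grow. Thus the number of levels does not enter the dimension.## Detours Through a Light Network

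The following two lemmas are proved in Appendix B. The first is deterministic.

**Lemma 3 (Detours).** Let $t\ge\varepsilon$. The endpoints of every edge $e$ with $|\kappa(e)|>t$ are connected by a walk whose part $R$ outside $M_t$ satisfies
$$
w(R)\le\theta w(e),\qquad w_G(R)\le\theta w_G(e).
$$

**Lemma 4 (Lightness).** If $m\ge Cd/\varepsilon^2$, then for every $t\ge\varepsilon$,
$$
\mathbb E\bigl[w(M_t)+w_G(M_t)\bigr]\le6(8/\theta)^{8Ad}\exp(-m\varepsilon t/24)\,W.
$$

## All-Pairs Guarantees

Combining the lemmas gives our main result. Its proof, and that of the corollary, are in Appendix B.

**Theorem 1 (JL up to a Light Collapse).** Let $m\ge C\varepsilon^{-2}(d+\log(1/\eta))$. The set $M=M_\varepsilon$ produced with $\theta=1/4$ satisfies
$$
\mathbb E[w(M)+w_G(M)]\le\eta W.
$$
Moreover, almost surely, for all $x,y\in X$,
$$
\exp(-\varepsilon)\operatorname{dist}_M(x,y)\le\operatorname{dist}^G_M(x,y)\le\exp(\varepsilon)\operatorname{dist}_M(x,y).
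$$

**Corollary 1 (Single-Linkage Heights).** Let $h_1\le\dots\le h_{n-1}$ and $h'_1\le\dots\le h'_{n-1}$ be the single-linkage merge heights of $X$ and $GX$. Under the hypothesis of Theorem 1,
$$
\mathbb E\sum_i|h_i-h'_i|\le(2\varepsilon+\eta)\sum_i h_i.
$$

## Guarantees for Tours and Trees

The three theorems of this section are proved in Appendix C.

**Theorem 2 (Optimal Solutions).** Let $m\ge C\varepsilon^{-2}(d+\log(1/\eta))$. With probability at least $1-\eta$, simultaneously for every patchable family and every member $S$ minimizing $w_G$,
$$
w(S)\le\exp(\varepsilon)\,\mathrm{OPT}_G+\varepsilon W,\qquad
\mathrm{OPT}_G\le\exp(\varepsilon)\,\mathrm{OPT}+\varepsilon W.
$$
In particular, for tours or spanning trees of $X$,
$$
|\mathrm{OPT}_G-\mathrm{OPT}|\le3\varepsilon\,\mathrm{OPT},\qquad w(S)\le(1+7\varepsilon)\,\mathrm{OPT}.
$$

Exact tours are hard to compute, so we next allow an arbitrary projected solution.

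**Theorem 3 (Lifting from the Projection Alone).** Let $m\ge C\varepsilon^{-2}(d\log(1/\varepsilon)+\log(1/\eta))$. There is a polynomial-time procedure that receives only $GX$, $\varepsilon$, and a tour $S$ of a subset, and returns a tour $S'$ of the same subset. With probability at least $1-\eta$, for all such inputs $S$,
$$
w(S')\le\exp(6\varepsilon)\,w_G(S)+\varepsilon W.
$$
The same holds for spanning trees.

Finally, let $\operatorname{St}(Y)$ be the least length of a network connecting $Y$, with additional vertices allowed anywhere in its ambient space.

**Theorem 4 (Euclidean Steiner Trees).** Under the dimension bound of Theorem 3, with probability at least $1-\eta$, every $Y\subseteq X$ satisfies
$$
\operatorname{St}(Y)\le\exp(2\varepsilon)\operatorname{St}(GY)+\varepsilon W,\qquad
\operatorname{St}(GY)\le\exp(2\varepsilon)\operatorname{St}(Y)+\varepsilon W.
$$
Since $W\le2\operatorname{St}(X)$, the length $\operatorname{St}(X)$ is preserved within a factor $1\pm O(\varepsilon)$.

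| Guarantee | Previous dimension | This work |
|---|---|---|
| Optimal tour and its length | $O(\varepsilon^{-2}\log n)$ | $O(d/\varepsilon^2)$, tight |
| Lifting approximate tours and trees | $O(\varepsilon^{-2}\log n)$ | $O(\varepsilon^{-2}d\log(1/\varepsilon))$ |
| Euclidean Steiner length | $O(\varepsilon^{-2}\log n)$ | $O(\varepsilon^{-2}d\log(1/\varepsilon))$ |
| Minimum spanning tree and its length | $O_\varepsilon(d+\log\log n)$ | $O(d/\varepsilon^2)$, tight |

*Table 1: Gaussian target dimensions for relative error $\varepsilon$ and constant success probability.*

**Discussion.** Theorems 2 and 3 turn any $\alpha$-approximate tour of $GX$ into a $(1+O(\varepsilon))\alpha$-approximate tour of $X$. Subsets and families may be chosen after seeing $G$. For a subset whose optimum is much smaller than $W$, the guarantee is only additive. Some additive term is unavoidable, because relative error on all two-point subsets would be a bi-Lipschitz embedding.

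## Conclusion

We showed that the failure of the JL lemma in dimension $O(d/\varepsilon^2)$ can be confined to a network of small total length. This determines the Gaussian target dimension for tours, and gives bounds independent of $n$ for Steiner trees, single-linkage heights, and lifting approximate solutions. We have not determined whether the factor $\log(1/\varepsilon)$ in Theorems 3 and 4 is necessary. Our lower bound concerns Gaussian maps only.

## Appendix A: Gaussian Estimates

For a unit vector $u$, put $\rho=\|Gu\|$, so that $m\rho^2\sim\chi_m^2$. For integers $q\ge1$ and $m\ge8q$,
$$
\mathbb E\rho^{2q}=\prod_{j=0}^{q-1}\Bigl(1+\frac{2j}m\Bigr)\le2^q,\qquad
\mathbb E\rho^{-4q}=\prod_{j=1}^{2q}\Bigl(1-\frac{2j}m\Bigr)^{-1}\le2^{2q}. \tag{4}
$$
For orthonormal $a,b$, the product $\langle Ga,Gb\rangle$ has the law of $m^{-1/2}\rho\,\xi$, where $\xi$ is an independent standard normal. Since $\|\xi\|_{L^{2q}}\le\sqrt{2q}$,
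$$
\|\langle Ga,Gb\rangle\|_{L^{2q}}\le2\sqrt{q/m}. \tag{5}
$$
The chi-square Chernoff bound for either tail of $\rho^2$ at $s$ is $\exp(-m(s-1-\log s)/2)$. At $s=\exp(\pm t)$ we have $s-1-\log s\ge\min\{t,t^2\}/3$. Thus, for $t\ge\varepsilon$,
$$
\Pr(|\log\rho|>t/2)\le2\exp(-m\varepsilon t/6). \tag{6}
$$

### Proof of Lemma 1

Since $|s-1|\le|s^2-1|$ for $s\ge0$,
$$
\left|\frac{\|Gv\|}{\|Gu\|}-1\right|\le\frac{|\langle G(v-u),G(v+u)\rangle|}{\|Gu\|^2}.
$$
The vectors $v-u$ and $v+u$ are orthogonal, and $\|v+u\|\le2$. By (5), the numerator has $L^{2q}$ norm at most $4\sqrt{q/m}\,\|u-v\|$. By (4), the reciprocal of the denominator has $L^{2q}$ norm at most $2$. Apply Hölder's inequality. $\square$

### Proof of Lemma 2

Orient $e$ and $P_i(e)$ from the same endpoint, and let $u_e,u_f$ be the unit directions of the edges. Since $\sum_f w(f)u_f=w(e)u_e$,
$$
\sum_f w(f)\|u_f-u_e\|^2=2\bigl(w(P_i(e))-w(e)\bigr)\le2b_i^8w(e).
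$$
As $w(P_i(e))\le2w(e)$, Cauchy–Schwarz gives $\sum_f w(f)\|u_f-u_e\|\le2b_i^4w(e)$. Lemma 1 and Minkowski's inequality now yield
$$
\|Z_i(e)\|_{L^q}\le16\sqrt{q/m}\,b_i^4\le\varepsilon b_i^4.
$$
Markov's inequality for the $q$th moment gives $\Pr(Z_i(e)>\varepsilon b_i^2)\le b_i^{2q}$. $\square$

## Appendix B: All-Pairs Guarantees

### Proof of Lemma 3

Define
$$
t_i=\frac t2+2\varepsilon\sum_{j<i}b_j,\qquad a_i=3\sum_{j<i}b_j.
$$
Since $\sum_jb_j\le\theta/4$, we have $t_i\le t$ and $a_i\le\theta$.

We prove the following by induction. Every $e\in H_i$ with $|\kappa(e)|>t_i$ has a walk between its endpoints whose part outside $M_t$ has original length at most $a_iw(e)$ and projected length at most $a_iw_G(e)$. The case $i=I$ proves the lemma.

For $i=0$, the edge itself belongs to $M_t$.

Now take $e\in H_{i+1}$ with $|\kappa(e)|>t_{i+1}$. If it is unstable at level $i$, it again belongs to $M_t$. Otherwise $Z_i(e)\le\varepsilon b_i^2$. Write $P=P_i(e)$, and let
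$$
B=\{f\in P:|\rho(f)/\rho(e)-1|>\varepsilon b_i\}.
$$
By (3), $w(B)\le b_iw(e)$. Also, every $B'\subseteq P$ satisfies
$$
\frac{w_G(B')}{w_G(e)}=\sum_{f\in B'}\frac{w(f)}{w(e)}\frac{\rho(f)}{\rho(e)}\le\frac{w(B')}{w(e)}+Z_i(e).
$$
Consequently, for both $\ell=w$ and $\ell=w_G$,
$$
\ell(B)\le2b_i\ell(e),\qquad \ell(P)\le(1+b_i)\ell(e).
$$

For $f\in P\setminus B$, we have $|\kappa(f)-\kappa(e)|\le2\varepsilon b_i$, and hence $|\kappa(f)|>t_i$. Replace each such edge by its walk from the induction hypothesis, and keep the edges of $B$. For either length, the part outside $M_t$ costs at most
$$
\bigl(2b_i+a_i(1+b_i)\bigr)\ell(e)\le a_{i+1}\ell(e).\qquad\square
$$

### Proof of Lemma 4

Take $q=\lceil17Ad\rceil$. For sufficiently large $C$, Lemma 2 applies. By $\mathbb E\rho^4\le3$, Hölder's inequality, and (6),
$$
\tau:=\bigl\|(1+\rho)\mathbf 1\{|\log\rho|>t/2\}\bigr\|_{L^2}\le3\exp(-m\varepsilon t/24).
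$$
An edge $e\in H_0$ contributes at most $\tau w(e)$ to the expectation. By Cauchy–Schwarz and Lemma 2, an edge $e\in H_{i+1}$ contributes at most $\tau b_i^qw(e)$ through instability at level $i$.

Since $b_{i+1}\ge b_i^2$, (2) gives
$$
\sum_{i<I}b_i^qw(H_{i+1})\le W\sum_i b_i^{q-16Ad}\le W\sum_i b_i\le W.
$$
Adding $w(H_0)\le(8/\theta)^{8Ad}W$ and multiplying by $\tau$ proves the claim. $\square$

### Proof of Theorem 1

The expectation bound is Lemma 4 with $t=\varepsilon$.

Consider a shortest path for $\operatorname{dist}^G_M(x,y)$. It has no edge $e\notin M$ with $|\kappa(e)|>\varepsilon$, because Lemma 3 would replace that edge by a strictly cheaper walk. Every edge of the path outside $M$ therefore satisfies $w(e)\le\exp(\varepsilon)w_G(e)$. This proves $\operatorname{dist}_M\le\exp(\varepsilon)\operatorname{dist}^G_M$. Exchanging $w$ and $w_G$ proves the other inequality. $\square$

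### Proof of Corollary 1

For any pseudometric, the $i$th merge height is the least threshold at which the threshold graph has at most $n-i$ components. Each height is monotone and homogeneous in the pseudometric. Their sum is the minimum spanning tree length.

Let $g_i,g'_i$ be the heights for $\operatorname{dist}_M,\operatorname{dist}^G_M$. Then $g_i\le h_i$. Expand a minimum spanning tree for $\operatorname{dist}_M$ into shortest paths and add $M$. The result is connected, so $W\le\sum_i g_i+w(M)$. Hence $\sum_i|h_i-g_i|\le w(M)$, and likewise $\sum_i|h'_i-g'_i|\le w_G(M)$.

Theorem 1 gives $|g_i-g'_i|\le2\varepsilon g_i$. Sum the three errors and take expectations. $\square$

## Appendix C: Guarantees for Tours and Trees

### Patching

Let $S$ be a tour of $Y\subseteq X$, and let $F$ join $E\subseteq S$. Replace every edge of $E$ by a path in $F$. Whenever an edge of $F$ has at least three inserted copies, delete two. Connectivity and degree parity are unchanged. Take an Euler tour and shortcut it to $Y$. This gives (1).

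If $S$ is a spanning tree of $Y$, double a spanning tree of each component of $F$ and shortcut it to a path on that component's points of $Y$. These paths and $S\setminus E$ connect $Y$. Any spanning subtree satisfies (1).

Both procedures run in polynomial time and read no edge lengths.

### An Exchange Inequality

Call an edge collection $S$ *$K$-rigid* if $w_G(E)\le Kw_G(F)$ whenever $E\subseteq S$ and $F$ joins $E$. Write $S^{>t}=\{e\in S:|\kappa(e)|>t\}$.

Suppose that $S$ is $K$-rigid, $\theta\le1/(2K)$, and $t\ge\varepsilon$. The union of $M_t$ and the detours from Lemma 3 joins $S^{>t}$. Its projected length is at most $w_G(M_t)+\theta w_G(S^{>t})$. Applying rigidity and rearranging gives
$$
w_G(S^{>t})\le2K\,w_G(M_t). \tag{7}
$$
For any collection $S$, summing $w(e)\le\exp(|\kappa(e)|)w_G(e)$ also gives
$$
w(S)\le\exp(\varepsilon)w_G(S)+\int_\varepsilon^\infty\exp(t)\,w_G(S^{>t})\,dt. \tag{8}
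$$
Both arguments remain valid with $w$ and $w_G$ exchanged.

### Proof of Theorem 2

Take $\theta=1/4$, and define
$$
\Delta=4\int_\varepsilon^\infty\exp(t)\bigl(w(M_t)+w_G(M_t)\bigr)\,dt.
$$
This variable does not depend on the family. We may assume $m\varepsilon^2\ge48$. Lemma 4 then gives
$$
\mathbb E\Delta\le24\cdot32^{8Ad}W\int_\varepsilon^\infty\exp(-m\varepsilon t/48)\,dt
\le24\cdot32^{8Ad}\exp(-m\varepsilon^2/48)\,\varepsilon W\le\eta\varepsilon W.
$$
Thus $\Delta\le\varepsilon W$ with probability at least $1-\eta$.

By (1), every $w_G$-minimizer $S$ in a patchable family is $2$-rigid. Equations (7) and (8) give $w(S)\le\exp(\varepsilon)\mathrm{OPT}_G+\Delta$. The exchanged argument, applied to a $w$-minimizer, gives $\mathrm{OPT}_G\le\exp(\varepsilon)\mathrm{OPT}+\Delta$.

For tours and spanning trees of $X$, the remaining claims follow from $W\le\mathrm{OPT}\le w(S)$ and $\varepsilon\le1/2$. $\square$

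### Proof of Theorem 3

We use the prize-collecting clustering guarantee.

**Proposition 3 (Bateni, Hajiaghayi, and Marx 2011).** Given a graph with edge lengths $\ell$ and vertex potentials $\phi\ge0$, one can find in polynomial time a subgraph $T$ with $\ell(T)\le2\sum_v\phi(v)$ and the following property. For every subgraph $F$, there is a vertex set $Q$ with $\sum_{v\in Q}\phi(v)\le\ell(F)$ such that any two vertices outside $Q$ that are connected in $F$ are also connected in $T$.

*The procedure.* Set $K=4/\varepsilon$ and $S_0=S$. Given $S_i$, apply Proposition 3 to the complete graph on $X$, with lengths $w_G$ and potentials
$$
\phi(v)=\frac1K\sum_{e\in S_i:\,v\in e}w_G(e).
$$
Call the output $S_{i+1}$. Let $R_i$ consist of the edges of $S_i$ whose endpoints are not connected in $S_{i+1}$.

We have $w_G(S_i)\le\varepsilon^iw_G(S)$. Hence $S_i$ is empty after a number of rounds logarithmic in the ratio of $w_G(S)$ to the least projected distance. By backward induction, $\bigcup_{j\ge i}R_j$ joins $S_i$. In particular, $\bigcup_{j\ge1}R_j$ joins $S\setminus R_0$. Patching returns a solution $S'$ with
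$$
w(S')\le w(R_0)+2\sum_{i\ge1}w(R_i). \tag{9}
$$

*Its cost.* Each $R_i$ is $K$-rigid. Indeed, let $F$ join $E\subseteq R_i$, and take $Q$ from Proposition 3. Every edge of $E$ has an endpoint in $Q$, so
$$
w_G(E)\le K\sum_{v\in Q}\phi(v)\le Kw_G(F).
$$
For the analysis, run Algorithm 1 with $\theta=1/(2K)$. Then $w_G(R_i^{>t})$ is at most both $2Kw_G(M_t)$ and $\varepsilon^iw_G(S)$. Using their geometric mean in (8) gives
$$
w(R_i)\le\exp(\varepsilon)\varepsilon^iw_G(S)+\varepsilon^{i/2}\sqrt{w_G(S)}\,\Delta',
\qquad
\Delta'=\int_\varepsilon^\infty\exp(t)\sqrt{2Kw_G(M_t)}\,dt.
$$
By Jensen's inequality and Lemma 4, with $m\varepsilon^2\ge96$,
$$
\mathbb E\Delta'\le\sqrt{12K}\,(16K)^{4Ad}\exp(-m\varepsilon^2/96)\,\varepsilon\sqrt W\le\frac{\eta\varepsilon\sqrt W}{3}.
$$
So $\Delta'\le\varepsilon\sqrt W/3$ with probability at least $1-\eta$. This event does not depend on $S$. On it, summing the geometric series in (9) yields
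$$
w(S')\le\exp(\varepsilon)(1+4\varepsilon)w_G(S)+2\varepsilon\sqrt{w_G(S)W}
\le\exp(6\varepsilon)w_G(S)+\varepsilon W.\qquad\square
$$

### Proof of Theorem 4

Set $r=\lceil2/\varepsilon\rceil$, $h=2r+2$, $\theta=1/(2h)$, and $M=M_\varepsilon$. By Lemma 4 and Markov's inequality, $w(M)+w_G(M)\le\varepsilon W$ with probability at least $1-\eta$. The rest is deterministic. Fix $Y\subseteq X$ with at least two points.

A *piece* is a tree of maximum degree at most three in which every path has at most $h$ edges. Its vertices are placed in $\mathbb R^m$. Some vertices carry labels from $X$, and a vertex labeled $x$ is placed at $Gx$.

A finite collection of pieces is *feasible* if it connects $Y$ after equal labels are identified and the edges of $M$ are added. Its cost is the total Euclidean length of its pieces.

*Step 1: a cheap feasible collection exists.* Represent an optimal Steiner tree of $GY$ as a rooted full binary tree with the terminals as leaves, allowing edges of length zero.

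From each internal vertex $v$, go to the right child and then follow left children to a leaf. Let $x(v)$ be the label of that leaf. These paths are edge-disjoint. Hence, for some residue modulo $r$, the paths starting at depths with that residue have total length at most $\operatorname{St}(GY)/r$.

Split every internal vertex $v$ at these depths into a copy incident to its parent edge, if any, and a copy incident to its child edges. Attach each copy to a new leaf labeled $x(v)$. The resulting trees are pieces. They form a feasible collection of cost at most $(1+2/r)\operatorname{St}(GY)$.

*Step 2: an optimal collection has no distorted pair within a piece.* A minimum-cost feasible collection exists. There are finitely many labeled shapes, one piece per label set suffices, and all vertices can be projected onto the compact convex hull of $GX$.

Suppose that a piece in this collection has distinct labels $x,y$ with $|\kappa(e)|>\varepsilon$, where $e=\{x,y\}$. The path between them contains an edge of length at least $w_G(e)/h$. Delete that edge, splitting the piece in two. Add, as single-edge pieces, the edges outside $M$ of the detour from Lemma 3.

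The detour reconnects the two parts, so the collection remains feasible. The added cost is at most $w_G(e)/(2h)$, which contradicts minimality.

*Step 3: lift each piece.* On the labels of each piece, $Gx\mapsto x$ is $\exp(\varepsilon)$-Lipschitz. Kirszbraun's theorem extends this map to $\mathbb R^m\to\mathbb R^D$ with the same Lipschitz constant. Map the vertices of each piece by its own extension, join adjacent vertices by segments, and add $M$. The result connects $Y$, so
$$
\operatorname{St}(Y)\le\exp(\varepsilon)(1+2/r)\operatorname{St}(GY)+w(M).
$$
This proves the first inequality. For the second, place the pieces in $\mathbb R^D$ and exchange $w$ and $w_G$ throughout. $\square$

## Appendix D: Lower Bound

### Proof of Proposition 1

Let $X$ consist of the $n=2^d$ standard basis vectors. It satisfies Assumption 1, and every tour has length $\sqrt2\,n$. The projected points $z_1,\dots,z_n$ are independent with law $\mathcal N(0,\mathrm{Id}/m)$.

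*Expectation for large $m$.* Assume $m\ge C_1d$ for a sufficiently large absolute constant $C_1\ge8$, and put $s=\sqrt{d/m}$. The chi-square bound and a union bound show that, with probability at least $1/2$, all projected distances are at least $1$. Also, (5) with $q=d$ gives
$$
\mathbb E\max_{i\ne j}|\langle z_i,z_j\rangle|\le(n^2)^{1/(2d)}\cdot2s=4s. \tag{10}
$$

Divide the points into $r$ fixed layers of size $N=n/r$. Here $r$ is a constant power of two chosen below, and $d$ is large enough that $N\ge\max\{4,\sqrt n\}$. Match each layer to the next greedily: process its points in a fixed order, each taking the unmatched point of largest inner product.

Within one matching, the current point is independent of the next layer and of the earlier choices. Its conditional expected maximum is always nonnegative. If the next layer is $1$-separated and $k$ points remain, Sudakov's minoration bounds this expectation below by $c\sqrt{(\log k)/m}$. The expected sum of inner products in each matching is therefore at least $c_1Ns$, where $c_1>0$ is absolute and does not depend on $r$.

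The matchings form $N$ disjoint paths, which $N$ more edges close into a tour $S$. By (10), the expected sum of inner products along $S$ is at least
$$
\bigl((r-1)c_1-4\bigr)Ns\ge c_1ns/2,
$$
provided $r\ge2+8/c_1$. Each vertex has degree two, so
$$
\mathbb E\sum_{e\in S}w_G(e)^2\le2n(1-c_1s/2).
$$
Cauchy–Schwarz gives $\mathbb E\,\mathrm{OPT}_G\le\sqrt2\,n(1-c_1s/4)$.

*Expectation for small $m$.* The value $\mathrm{OPT}_G$ is concave in $G^\top G$, being a minimum of sums of square roots of linear functions. The matrix $G^\top G$ for $m'\ge m$ rows is the average of the rescaled matrices for its $m$-row subsets. By Jensen's inequality, $\mathbb E\,\mathrm{OPT}_G$ is nondecreasing in $m$. Thus, for all $m$ and some absolute $c>0$,
$$
\mathbb E\,\mathrm{OPT}_G\le\sqrt2\,n\bigl(1-2c\min\{1,\sqrt{d/m}\}\bigr).
$$

*Concentration.* As a function of the standard normal entries of $\sqrt m\,G$, every tour length is $2\sqrt{n/m}$-Lipschitz. So is their minimum. The Gaussian Poincaré inequality gives $\operatorname{Var}(\mathrm{OPT}_G)\le4n/m$. By Chebyshev's inequality, the claimed bound fails with probability at most $2/(c^2n)$, which is below $0.1$ for large $d$.

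Finally, deleting the longest edge of a projected tour gives a spanning tree of at most $1-1/n$ times its length. In $X$, the ratio of spanning tree length to tour length is exactly $1-1/n$. The bound therefore holds for spanning trees as well. $\square$
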